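# Optimal Rate Exponents for Estimating an Independent Stopping Time from Real Self-Similar Processes with Stationary Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a real $H$-self-similar process with known law and let $T$ be an independent random time. The density of $T$ is to be estimated at a point from $n$ iid copies of $Y_T$. Belomestny and Schoenmakers (2015) and Schulmann (2019) obtained rates for particular processes. We ask how far these rates can be improved when $Y$ ranges over all such processes with stationary increments and a given $H\neq1$. We work on sufficiently large balls of densities with polynomial tail bounds. No process allows a rate faster than $n^{-1/2}(\log n)^{3/4}$ for densities holomorphic in a sector, or faster than $n^{-2s/(4s+3)}$ for densities of smoothness $s$. We construct one continuous process that attains both bounds, up to powers of $\log\log n$ and $\log n$ respectively. Thus the smallest possible degree of ill-posedness is $1/4$ for every $H\ne1$.

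**AMS Numbers:** 62G07, 62G20, 60G18, 60E15.

## 1 Introduction

Belomestny and Schoenmakers (2015) used the Mellin transform to estimate the density $f$ of a random time $T$ from a sample of $B_T$, where $B$ is an independent Brownian motion. Their rate is $n^{-\beta/(\pi+2\beta)}$ if the Mellin transform of $f$ decays exponentially at rate $\beta$, and $(\log n)^{-s}$ if $f$ has smoothness $s$. Schulmann (2019) carried the method over to $H$-self-similar processes $Y$. For densities holomorphic in a sector of half-angle $\beta$, that paper gives the rate $n^{-\beta/(\pi+2\beta)}$ for Bessel processes and $n^{-2H\beta/(\pi+4H\beta)}$ for fractional Brownian motion. The lower bounds in these works, like those of Belomestny and Goldenshluger (2020) for general multiplicative noise, concern a noise law whose Mellin transform has a prescribed decay.

Here we let the process vary. Self-similarity alone sets no limit, since $Y_t=t^H$ reveals $T$. We therefore keep the other basic invariance of fractional Brownian motion, stationarity of increments. For $H=1$ the process $Y_t=t$ is still available. For real processes and every $H\neq1$ we obtain the following rates for the pointwise root mean squared error on the classes of Definition 1. The lower bounds require a sufficiently large radius.

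| | holomorphic in a sector | smoothness $s$ |
|---|---|---|
| lower bound, uniform in $Y$ | $n^{-1/2}(\log n)^{3/4}$ | $n^{-2s/(4s+3)}$ |
| upper bound for one process $Y^*$ | $n^{-1/2}(\log n)^{3/4}(\log\log n)^2$ | $(n/\log^4n)^{-2s/(4s+3)}$ |

Direct observation of $T$ would give $n^{-1/2}(\log n)^{1/2}$ and $n^{-s/(2s+1)}$. Our exponents are those of deconvolution with an error whose characteristic function decays like $|v|^{-1/4}$ (compare Fan, 1991). For $H<1$ the process $Y^*$ is $H$-Hölder continuous and has, up to a factor, the covariance of fractional Brownian motion.

Schulmann (2019) assumes that $|Y_1|$ has finite moments of all orders greater than $-1$. The process $Y^*$ does not satisfy this, and no process attaining our exponents can. For $H<1$ we prove a strictly larger lower bound under that assumption. For $H>1$ it is incompatible with stationary increments.

The lower bound rests on a concentration inequality. O'Brien and Vervaat (1983) showed that for $H\ne1$ the concentration function of $\log Y_1^+$ has a bound depending only on $H$. We need a bound of order $\sqrt\varepsilon$ that survives summation over all magnitudes of $Y_1$. Its proof is related to the Fourier method for distance sets of Falconer (1985) and Mattila (1987). Our example adapts the "train tracks" of Katz and Tao (2001); see also Guth et al. (2020, Section 1.2). We know of no earlier optimization of the estimation rate over this class of processes.

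Section 2 fixes notation. We build the process in Section 3 and the estimator in Section 4, and bound its risk in Section 5. Section 6 contains the lower bounds. The longer proofs are in Section 7, and estimates for oscillatory integrals are in the Appendix.

## 2 Mellin Transform and Classes of Densities

Fix $H>0$ with $H\neq1$. Let $\mathcal S_H$ be the class of real càdlàg processes $(Y_t)_{t\ge0}$ such that, for all $h>0$,
$$(Y_{ht})_{t\ge 0}\overset d=(h^HY_t)_{t\ge0},\qquad (Y_{t+h}-Y_h)_{t\ge0}\overset d=(Y_t)_{t\ge0}.$$
We observe iid copies $X_1,\dots,X_n$ of $Y_T\overset d=T^HY_1$, where $T$ is independent of $Y$ and has density $f$. For a random variable $\xi\ge0$, or its density, write
$$\mathcal M[\xi](1+iv)=\mathrm E[\xi^{iv}],\qquad v\in\mathbb R,$$
with the convention $0^{iv}=0$. Unless stated otherwise, the constants $c,C>0$ depend only on $H$ and the parameters of the following classes.

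**Definition 1.** Let $0\le a<1<b$ and $L>0$, and consider the condition
$$|f(z)|\le L\min\{|z|^{-a},|z|^{-b}\}.\tag{1}$$

(i) For $\beta\in(0,\pi)$, the class $\mathcal C=\mathcal C(\beta,a,b,L)$ consists of the probability densities on $(0,\infty)$ that extend holomorphically to $\{|\arg z|<\beta\}$ and satisfy (1) there.

(ii) For $s>0$, the class $\mathcal D=\mathcal D(s,a,b,L)$ consists of the continuous probability densities that satisfy (1) on $(0,\infty)$ and
$$\|f\|_s:=\int_{\mathbb R}|\mathcal M[f](1+iv)|(1+|v|)^s\,dv\le L.$$

The first class is that of Schulmann (2019) with an explicit radius. The second is a version of the polynomial class of Belomestny and Schoenmakers (2015), with the tail bound added. For a class $\mathcal F$ and a fixed $x>0$ put
$$R_n(Y,\mathcal F)=\inf_{\hat f_n}\sup_{f\in\mathcal F}\big(\mathrm E|\hat f_n(x)-f(x)|^2\big)^{1/2}.$$

**Lemma 2.** *Let $\kappa=\min\{1-a,b-1\}$. In both classes the density of $\log T$ is at most $Le^{-\kappa|u|}$. For $g\geq1$ and $x>0$,*
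$$\Big|xf(x)-\frac1{2\pi}\int_{-g}^g\mathcal M[f](1+iv)x^{-iv}dv\Big|\le CB(g),$$
*where $B(g)=e^{-\beta g}$ for $\mathcal C$ and $B(g)=g^{-s}$ for $\mathcal D$.*

*Proof.* The density is $e^uf(e^u)$, and its Fourier transform is $\mathcal M[f](1+iv)$. For $f\in\mathcal C$, move the path of integration to $\operatorname{Im}u=\pm\beta'$ and let $\beta'\uparrow\beta$. This gives $|\mathcal M[f](1+iv)|\le(2L/\kappa)e^{-\beta|v|}$. In both cases Fourier inversion finishes the proof. ∎

## 3 Construction of the Process

Consider the sawtooth $m+r\mapsto m+Hr$, where $m\in\mathbb Z$ and $r\in[0,1)$. Between teeth that are $N$ apart, its normalized increment is
$$\frac{N+H(r'-r)}{(N+r'-r)^H}=N^{1-H}\big(1+O(N^{-2})\big),\tag{2}$$
because the first-order terms cancel. Increments of length about $M$ therefore take only about $M$ values, up to a relative error $M^{-2}$. We now turn this function into a member of $\mathcal S_H$.

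Fix $\alpha\in(0,1)$, with $\alpha>H$ if $H<1$. Call a stationary process $\phi$ *admissible* if there is a constant $C_\phi$ such that, for all $t$ and $h>0$,
$$|\phi(t)|\le C_\phi,\qquad|\phi(t+h)-\phi(t)|\le C_\phi h^\alpha,\qquad \mathrm P(\phi\text{ is not constant on }[0,h])\le C_\phi h^{1-\alpha}.$$
The following series is a randomized Weierstrass function.

**Lemma 3.** *Let $\phi_k$, $k\in\mathbb Z$, be independent copies of an admissible process. Let $\Lambda>1$, and let $\log\lambda$ be uniform on $[-\frac12\log\Lambda,\frac12\log\Lambda]$ and independent of them. Then*
$$Y_t=\sum_{k\in\mathbb Z}(\lambda\Lambda^k)^{-H}\big(\phi_k(\lambda\Lambda^kt)-\phi_k(0)\big)\tag{3}$$
*is continuous and belongs to $\mathcal S_H$. If $H<1$, it is $H$-Hölder with a non-random constant.*

*Proof.* The part with $k\ge0$ converges uniformly. By the Borel–Cantelli lemma, only finitely many terms with $k<0$ are nonzero on a given compact interval.

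Given $\lambda$, the increments are stationary, and the conditional law is unchanged when $\lambda$ is replaced by $\Lambda\lambda$. Passing to $h^{-H}Y_{ht}$ replaces $\lambda$ by $h\lambda$. Since $\log\lambda$ is uniform modulo $\log\Lambda$, the process is self-similar.

For $H<1$, an increment over a time $h$ is at most $2C_\phi h^H\sum_k\min\{t_k^{-H},t_k^{\alpha-H}\}$ in modulus, where $t_k=\lambda\Lambda^kh$. This sum is bounded uniformly in $\lambda$ and $h$. ∎

Let $F$ be the Cantor function of the symmetric Cantor set with ratio $2^{-1/\alpha}$, extended by $F(t+1)=F(t)+1$. It is locally $\alpha$-Hölder and satisfies $|F(t)-t|\le1$. The set of $t\in[0,1]$ with $F(t+h)\ne F(t)$ has measure at most $Ch^{1-\alpha}$.

**A process for low frequencies.** Let $Y^0$ be given by (3) with $\Lambda=2$ and $\phi(t)=\cos(2\pi F(t+\theta))$, where $\theta$ is uniform on $[0,1]$. Given $\lambda\notin\mathbb Z$, the terms of $Y_1^0$ are independent. The term $k=0$ is centered and not identically zero, because $\cos(2\pi F)$ equals $1$ only at integers. Hence $\mathrm P(Y_1^0\neq0)>0$. By continuity there is $w_0\in(0,1]$ with
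$$|\mathcal M[|Y^0_1|](1+iw)|\ge c,\qquad |w|\le w_0.\tag{4}$$
Put $K=130/w_0$.

**Processes for high frequencies.** Let $M\ge1000$ and $0\le l<6M$ be integers. Divide $\mathbb R$ into blocks of length $3M$, each consisting of unit cells. For the block $[0,3M)$ choose the following variables, indexed by $0\le m<3M$.

- Let $\Theta$ be uniform on $[0,2\pi]$. Given $\Theta$, let $\sigma_m\in\{-1,1\}$ be independent with means $\cos(\Theta+\pi lm/(3M))$.
- Independently, let $D_m=Me^{KU_m}$, where the $U_m$ are iid uniform on $[1,2]$.

With $\omega(r)=\min\{1,1000r,1000(1-r)\}$ define
$$\psi(m+r)=\omega(r)\big(m+Hr+D_m\mathbf 1\{\sigma_m=-1\}\big),\qquad 0\le r<1.$$
On the other blocks use independent translated copies. Thus $\psi$ is a continuous version of the sawtooth in which some teeth are displaced. Finally set
$$\tau(t)=F(Mt)/M,\qquad\phi(t)=\psi(\tau(t+\theta)),$$
where $\theta$ is independent and uniform on $[0,3M]$.

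The map $\tau$ preserves each cell, commutes with integer shifts and satisfies $|\tau(t)-t|\le1/M$. The function $\psi$ is Lipschitz with a non-random constant. Hence $\phi$ is admissible, and
$$|\phi|\le CM,\qquad \mathrm P(\phi\text{ is not constant on }[0,h])\le C(Mh)^{1-\alpha}.\tag{5}$$
Fix $A$ with $AH\ge3$ and $(A/2-1)(1-\alpha)\ge2$. Let $Y^{M,l}$ be the process (3) for this $\phi$ and $\Lambda=M^A$.

A single Mellin transform may have zeros. Averaging over $l$ gives a bound at every frequency.

**Theorem 4.** *There are $c,c_1,M_0>0$, depending only on $H$, such that for $M\ge M_0$ and $|v|\le c_1M^2$,*
$$\big|\mathcal M[|Y^0_1|](1+iv/H)\big|^2+\frac1{6M}\sum_{l=0}^{6M-1}\big|\mathcal M[|Y_1^{M,l}|](1+iv/H)\big|^2\ge\frac c{M\log^2M}.$$

The proof is in Section 7.1.

**The process $Y^*$.** We mix these processes at amplitudes so different that an observation identifies its component. Choose $j_0$ with $2^{j_0}\ge M_0$. Level $j\ge j_0$ receives weight $c_0/j^2$, where $c_0$ makes the total weight one. Half of this goes to a copy of $Y^0$. The other half is shared equally by the processes $Y^{M,l}$ with $M=2^j$.

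List the components level by level as $Y^{(1)},Y^{(2)},\dots$, with weights $\pi_1,\pi_2,\dots$, and let $\mathcal N_j$ be the index set of level $j$. Put $Z_\nu=H^{-1}\log|Y_1^{(\nu)}|$. Events involving $Z_\nu$ are understood to include $Y_1^{(\nu)}\ne0$.

For $\nu\in\mathcal N_j$ choose $d_\nu\ge8^j$ with $\mathrm P(|Z_\nu|>d_\nu)\le\exp(-8^j)$. Then choose $z_1,z_2,\dots$ recursively, each so negative that, for $\nu\in\mathcal N_j$:

(a) $z_\nu+3d_\nu<z_{\nu'}-3d_{\nu'}$ for all $\nu'<\nu$;

(b) $\mathrm P(z_{\nu'}+Z_{\nu'}\le z_\nu+3d_\nu)\le\exp(-8^j)$ for all $\nu'<\nu$;

(c) if $H<1$, the $H$-Hölder constant of $e^{Hz_\nu}Y^{(\nu)}$ is at most $1$.

Take an independent index $J$ with law $(\pi_\nu)$ and an independent symmetric sign $\varsigma$, and define
$$Y^*=\varsigma\,e^{Hz_J}Y^{(J)}.$$
This process is continuous and symmetric, and it belongs to $\mathcal S_H$. For $H<1$ it satisfies $|Y^*_t-Y^*_u|\le|t-u|^H$. Its covariance is then a positive multiple of $t^{2H}+u^{2H}-|t-u|^{2H}$.

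By (a), the windows $\mathcal W_\nu=\{y>0:|H^{-1}\log y-z_\nu|\le2d_\nu\}$ are disjoint.

**Lemma 5.** *Let $f$ belong to $\mathcal C$ or $\mathcal D$. With probability at least $1-C\exp(-\kappa8^j)$,*
$$\mathbf 1\{|Y^*_T|\in\mathcal W_\nu\}=\mathbf 1\{J=\nu,\ Y_T^*\ne0\}\quad\text{for all }\nu\in\mathcal N_j.$$

*Proof.* Jointly with $J$, we may replace $Y_T^*$ by $T^HY_1^*$. If this is zero, both sides vanish. Otherwise $H^{-1}\log|T^HY_1^*|=z_J+Z_J+\log T$. By Lemma 2 we may assume $|\log T|\le8^j$.

If $J$ has level at least $j$, the observation lies in $\mathcal W_J$ unless $|Z_J|>d_J$. If $J$ has a smaller level, it lies above all windows of level $j$, unless the event in (b) occurs for $\nu'=J$ and $\nu=\min\mathcal N_j$. Given $J$, the relevant exception has probability at most $\exp(-8^j)$, and $\kappa\le1$. ∎

## 4 Construction of the Estimator

Given a cut-off $g\ge2$, let $j\ge j_0$ be minimal with $c_14^j\ge g$. Then $cg\le4^j\le Cg$. Put
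$$\varphi_\nu(v)=\mathcal M\big[e^{Hz_\nu}|Y_1^{(\nu)}|\big](1+iv/H),\qquad I(v)=\sum_{\nu\in\mathcal N_j}\pi_\nu|\varphi_\nu(v)|^2.$$
Theorem 4 gives
$$I(v)\ge c\,g^{-1/2}\log^{-4}g,\qquad|v|\le g.\tag{6}$$
We use truncated Mellin inversion and combine the windows with the usual weights of multichannel deconvolution (see Pensky and Sapatinas, 2009). For $x>0$ define
$$\mathcal K_\nu(y)=\frac1{2\pi}\int_{-g}^g\frac{\overline{\varphi_\nu(v)}}{I(v)}\,y^{iv/H}x^{-iv}dv,\qquad
\hat f_n(x)=\frac1{nx}\sum_{k=1}^n\sum_{\nu\in\mathcal N_j}\mathbf 1\{|X_k|\in\mathcal W_\nu\}\,\mathcal K_\nu(|X_k|).\tag{7}$$
The estimator uses only $|X_1|,\dots,|X_n|$.

## 5 Convergence Analysis

**Theorem 6.** *Let $Y=Y^*$, and let $f$ belong to $\mathcal C$ or $\mathcal D$. For $g\ge2$ the estimator (7) satisfies*
$$\sup_{x>0}x^2\,\mathrm E|\hat f_n(x)-f(x)|^2\le C\Big(\frac{g^{3/2}\log^4g}n+B(g)^2\Big).$$
*The choices $g=(\log n)/(2\beta)$ and $g=(n/\log^4n)^{2/(4s+3)}$ give, respectively, for large $n$,*
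$$R_n(Y^*,\mathcal C)\le\frac Cx\,\frac{(\log n)^{3/4}(\log\log n)^2}{\sqrt n},\qquad R_n(Y^*,\mathcal D)\le\frac Cx\Big(\frac{\log^4n}n\Big)^{2s/(4s+3)}.$$

*Proof.* Let $J_k$ be the unobserved index belonging to $X_k$. Define $\tilde f_n$ as in (7), with the indicators $\mathbf 1\{J_k=\nu,X_k\neq0\}$ instead. We have
$$\mathrm E\big[|X_1|^{iv/H};J_1=\nu\big]=\pi_\nu\varphi_\nu(v)\,\mathcal M[f](1+iv).$$
So $x\,\mathrm E\tilde f_n(x)$ is the truncated integral of Lemma 2, and the bias of $x\tilde f_n(x)$ is at most $CB(g)$.

Given $J_1=\nu$, the law of $H^{-1}\log|X_1|$ on $\{X_1\ne0\}$ has a density bounded by $L$. Plancherel's identity and (6) yield
$$nx^2\operatorname{Var}\tilde f_n(x)\le L\sum_{\nu\in\mathcal N_j}\pi_\nu\int|\mathcal K_\nu(e^{Hu})|^2du=\frac L{2\pi}\int_{-g}^g\frac{dv}{I(v)}\le Cg^{3/2}\log^4g.$$
Finally, $|\mathcal K_\nu|\le Cg^2$ by (6). Jensen's inequality and Lemma 5 give
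$$x^2\,\mathrm E|\hat f_n(x)-\tilde f_n(x)|^2\le Cg^4\exp(-cg^{3/2})\le CB(g)^2.\qquad∎$$

The process $Y^*$ depends only on $H$. It serves all sample sizes and all values of $\beta,s,a,b,L$.

## 6 Optimality

For $Y\in\mathcal S_H$ put $Z=H^{-1}\log|Y_1|$ on $\{Y_1\ne0\}$, and
$$Q_Y(\varepsilon)=\sum_{\sigma=\pm1}\sum_{m\in\mathbb Z}\ \sup_{m\le z\le m+1}\mathrm P\big(\sigma Y_1>0,\ |Z-z|\le\varepsilon\big).\tag{8}$$
The sum over $m$ is essential. A law with many small, widely separated atoms has a small concentration function but nearly reveals $T$.

**Theorem 7.** *Let $H\neq1$, $Y\in\mathcal S_H$ and $0<\varepsilon\le1$.*

*(i) We have $Q_Y(\varepsilon)\le C\sqrt\varepsilon$, where $C$ depends only on $H$.*

*(ii) Suppose that $H<1$ and $\mathrm E|Y_1|^r<\infty$ for all $r>-1$. If $1/2<\gamma<\min\{1,3/2-H\}$, then $Q_Y(\varepsilon)\le C\varepsilon^\gamma$, where $C$ depends on $Y$ and $\gamma$.*

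This leads to the counterpart of Theorem 6.

**Theorem 8.** *Let $H\ne1$ and $x>0$, and let $L$ be sufficiently large in terms of $a,b,s$.*

*(i) There is $c>0$, depending also on $x$, such that for all large $n$,*
$$\inf_{Y\in\mathcal S_H}R_n(Y,\mathcal C)\ge c\,n^{-1/2}(\log n)^{3/4},\qquad\inf_{Y\in\mathcal S_H}R_n(Y,\mathcal D)\ge c\,n^{-2s/(4s+3)}.$$

*(ii) For $Y$ and $\gamma$ as in Theorem 7(ii) there is $c>0$, depending also on $x,Y,\gamma$, such that for all large $n$,*
$$R_n(Y,\mathcal C)\ge c\,n^{-1/2}(\log n)^{(1+\gamma)/2},\qquad R_n(Y,\mathcal D)\ge c\,n^{-s/(2s+1+\gamma)}.$$

The proofs are in Sections 7.2 and 7.3. In part (i) the process may depend on $n$, and the estimator may use the signs of the observations. Part (ii) has no analogue for $H>1$. There, $2^H\mathrm E|Y_1|=\mathrm E|Y_2|\le2\mathrm E|Y_1|$ shows that only the zero process has a finite mean.

We do not determine the exact logarithmic factors between Theorems 6 and 8(i), and we do not claim that Theorem 8(ii) is sharp.

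## 7 Proofs

### 7.1 Proof of Theorem 4

Put $w=v/H$. By (4) we may assume $|w|\ge w_0$. Throughout, $M$ is large.

**Reduction to one term.** By (5), the probability that some term with $k<0$ in (3) is nonzero at $t=1$ is at most
$$C\sum_{k<0}(M\Lambda^{k+1/2})^{1-\alpha}\le CM^{-2}.$$
Outside this event $Y_1^{M,l}$ equals
$$\tilde Y=\lambda^{-H}\big(\phi_0(\lambda)-\phi_0(0)+\Delta\big),\qquad\Delta=\sum_{k\ge1}\Lambda^{-kH}\big(\phi_k(\lambda\Lambda^k)-\phi_k(0)\big).$$
Here $|\Delta|\le CM\Lambda^{-H}\le CM^{-2}$. Writing $\mathrm E_l$ to show the dependence on $l$, we obtain
$$\mathcal M[|Y_1^{M,l}|](1+iw)=\mathrm E_l|\tilde Y|^{iw}+O(M^{-2}).\tag{9}$$

For $k\ge1$ we have $\lambda\Lambda^k\ge M^{A/2}>3M$, so the two values of $\phi_k$ in $\Delta$ come from different blocks. Blocks are independent and each single sign is symmetric. Let $\theta$ denote the shift belonging to $\phi_0$. It follows that the law of $(\lambda,\theta,\Delta)$ does not depend on $l$.

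**Dependence on $l$.** Write $\theta=m+r$ and $\theta+\lambda=m'+r'$, with integers $m,m'$ and $r,r'\in[0,1)$. For $1\le N<3M$ let
$$E_N=\{m'-m=N,\ m'<3M\}.$$
Outside these events the two points lie in one cell or in different blocks. The conditional law of $\tilde Y$ given $(\lambda,\theta,\Delta)$ then does not depend on $l$. On $E_N$ the pair $(\sigma_m,\sigma_{m'})$ takes the value $(e,e')$ with conditional probability
$$\frac14+\frac{ee'}8\cos\frac{\pi lN}{3M}.$$
Let $\mu_{ee'}$ be the conditional expectation of $|\tilde Y|^{iw}$ given $(\lambda,\theta,\Delta)$ and these two signs. Put $\Gamma=\mu_{++}-\mu_{+-}-\mu_{-+}+\mu_{--}$. Then
$$\mathrm E_l|\tilde Y|^{iw}=\Gamma_0+\sum_{N=1}^{3M-1}\Gamma_N\cos\frac{\pi lN}{3M},\qquad\Gamma_N=\tfrac18\mathrm E[\Gamma;E_N]\quad(N\geq1),$$
with coefficients $\Gamma_0,\Gamma_1,\dots$ independent of $l$. Orthogonality of the cosines gives
$$\frac1{6M}\sum_{l=0}^{6M-1}\big|\mathrm E_l|\tilde Y|^{iw}\big|^2\ge\frac12\sum_{N=M}^{2M}|\Gamma_N|^2.\tag{10}$$

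**Size of the coefficients.** Let $M\le N\le2M$. In the coordinates $(\theta,\theta+\lambda)$, the event $E_N$ is a union of at least $M$ unit squares. On these squares the density is $(3M\lambda\log\Lambda)^{-1}$, with $|\lambda-N|\le1$. Thus
$$\mathrm P(E_N)\ge\frac c{M\log M}.$$
The density varies by a factor of at most $2$ on $E_N$. Hence, given $E_N$, both $r$ and $r'$ lie in $[0.002,0.998]$ with probability at least $0.984$.

On that part of $E_N$ we have $\omega(\tau(r))=\omega(\tau(r'))=1$, and so
$$\tilde Y=\lambda^{-H}\big(y+D_{m'}\mathbf 1\{\sigma_{m'}=-1\}-D_m\mathbf 1\{\sigma_m=-1\}\big).$$
Here $y=N+H(r'-r)+O(1/M)$ is a function of $(\lambda,\theta,\Delta)$. Since $\lambda=N+r'-r$, formula (2) gives $\lambda^{-H}y=N^{1-H}(1+O(M^{-2}))$. For sufficiently small $c_1$ we get
$$|\mu_{++}-N^{i(1-H)w}|\le0.1.$$

Next, $0<y\le3M\le\frac12\min\{D_m,D_{m'}\}$. Corollary 10 gives $|\mu_{+-}|,|\mu_{-+}|\le5/(Kw_0)\le0.1$.

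For $\mu_{--}$, the event that the ratio of the two displacements lies in $(1/4,4)$ has probability at most $3/K$. On each of the two remaining events, condition on the smaller displacement. Corollary 10 applies to the larger one, with $d$ equal to four times the smaller. Hence
$$|\mu_{--}|\le\frac3K+\frac{10}{Kw_0}\le0.1.$$

So $|\Gamma-N^{i(1-H)w}|$ is at most $0.4$ on this part of $E_N$, and at most $5$ on the rest. Therefore
$$|\Gamma_N|\ge\tfrac18(1-0.4-5\cdot0.016)\,\mathrm P(E_N)\ge\frac c{M\log M}.$$
The right side of (10) is thus at least $c/(M\log^2M)$. By the triangle inequality for the root mean square over $l$, the error in (9) is negligible. ∎

### 7.2 Proof of Theorem 7

Since $Q_Y\le4$, we may take $\varepsilon$ small. Replacing $Y$ by $-Y$, it suffices to treat $\sigma=1$.

Let $\Psi(h)=\mathrm Ee^{iY_h}=\mathrm Ee^{ih^HY_1}$ and $\Psi(-h)=\overline{\Psi(h)}$ for $h\ge0$. Stationarity of increments gives $\Psi(t-u)=\mathrm E[e^{iY_t}e^{-iY_u}]$, so $\Psi$ is continuous and positive definite. By Bochner's theorem it is the characteristic function of a probability measure $\rho$. With $p=1/H$ this means
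$$\mathrm E\exp(iue^{-Hz}Y_1)=\int\exp(i\xi e^{-z}u^p)\,\rho(d\xi),\qquad u\ge0,\ z\in\mathbb R.\tag{11}$$

We use the Fejér kernel
$$\Omega(y)=\Big(\frac{\sin(y/2)}{y/2}\Big)^2=\int_{-1}^1(1-|u|)e^{iuy}du,$$
which is at least $1/2$ on $[-1,1]$. Let $R$ be the largest multiple of $2\pi$ not exceeding $(He^H\varepsilon)^{-1}$. If $Y_1>0$ and $|Z-z|\le\varepsilon$, then $R|e^{-Hz}Y_1-1|\le1$. By (11),
$$\mathrm P(Y_1>0,|Z-z|\le\varepsilon)\le2\,\mathrm E\,\Omega\big(R(e^{-Hz}Y_1-1)\big)=\frac4R\int G_R(\xi e^{-z})\,\rho(d\xi),\tag{12}$$
with $G_R$ as in Lemma 11.

**(i)** Choose arbitrary points $z_m\in[m,m+1]$. The value $\xi=0$ contributes nothing to (12). For $\xi\ne0$ put $\zeta_m=\xi e^{-z_m}$. Up to bounded factors, the sequences $|\zeta_m|$ and $u_{\zeta_m}$ are geometric. In the notation of Lemma 11, uniformly in $\xi$,
$$\sum_mS_R(|\zeta_m|)\le C\log R,\qquad\sum_m\sqrt{u_{\zeta_m}}\,\mathbf 1\{u_{\zeta_m}\le2R\}\le C\sqrt R.\tag{13}$$
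Summing (12) over $m$ gives the bound $CR^{-1/2}\le C\sqrt\varepsilon$.

**(ii)** Now $p>1$, so the density $pu^{p-1}e^{-u^p}$ on $(0,\infty)$ has bounded variation. Its Fourier transform at $y$ is therefore at most $C|y|^{-r}$ in modulus for each $r\in(0,1)$. For $t>0$, the substitution $u=(th)^H$ gives
$$\rho([-t,t])\le2\int\frac{t^2\rho(d\xi)}{t^2+\xi^2}=2\operatorname{Re}\int_0^\infty te^{-th}\Psi(h)\,dh\le Ct^{Hr}\,\mathrm E|Y_1|^{-r}.$$
Hence $\int|\xi|^{-q}\rho(d\xi)<\infty$ for $0<q<H$.

Choose $\gamma<\gamma'<\min\{1,3/2-H\}$, and put
$$q=\frac{(2\gamma'-1)H}{2(1-H)}<H,\qquad\eta=\frac{\gamma'-\gamma}q.$$
The terms of (8) with $m>\eta\log R$ sum to at most $4\mathrm P(Z\ge\eta\log R-1)$. This is at most $C/R$, since all positive moments are finite. Over the other indices, the second sum in (13) is at most
$$C\min\big\{R,(R^\eta/|\xi|)^{H/(1-H)}\big\}^{1/2}\le CR^{1-\gamma'}(R^\eta/|\xi|)^q=CR^{1-\gamma}|\xi|^{-q}.$$
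Integrating in (12) yields $Q_Y(\varepsilon)\le CR^{-\gamma}$. ∎

### 7.3 Proof of Theorem 8

Assume $Q_Y(\varepsilon)\le C\varepsilon^\gamma$ for $0<\varepsilon\le1$, with $\gamma\in[1/2,1)$. The process will enter only through this inequality. Part (i) is then the case $\gamma=1/2$, uniformly in $Y$.

**The hypotheses.** Let $\kappa'=\max\{1-a,b-1\}$, and consider the probability density
$$q_0(u)=c_2\exp\big(-\kappa'\sqrt{u^2+16}\big).$$
Its logarithm is $\kappa'$-Lipschitz on $\mathbb R$. It is holomorphic for $|\operatorname{Im}u|<4$ and bounded there by $c_2e^{-\kappa'|\operatorname{Re}u|}$. For $V\ge1$ and $\delta\in(0,1]$ put
$$\Omega_V(u)=\Omega(V(u-\log x)),\qquad\bar\Omega=\int\Omega_Vq_0,\qquad q_1=q_0\big(1+\delta(\Omega_V-\bar\Omega)\big).$$
Since $0\le\bar\Omega\le\min\{1,2\pi c_2/V\}$, the function $q_1$ is a probability density. Let $f_0,f_1$ be the densities of $T$ when $U=\log T$ has density $q_0,q_1$. For large $V$,
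$$f_1(x)-f_0(x)\ge\delta f_0(x)/2.\tag{14}$$

We have $|\Omega_V(u)|\le e^{V|\operatorname{Im}u|}$. So $f_0,f_1\in\mathcal C$ if $\delta e^{\beta V}\le1$ and $L\ge2c_2$.

Moreover, $\|f_0\|_s<\infty$ by the proof of Lemma 2, and $\Omega_V$ is an average of the functions $e^{iv(u-\log x)}$ with $|v|\le V$. Hence $\|f_1\|_s\le(1+\delta(1+V)^s)\|f_0\|_s$. So $f_0,f_1\in\mathcal D$ if $\delta V^s\le1$ and $L\ge\max\{2c_2,(1+2^s)\|f_0\|_s\}$.

**The divergence.** Work under $f_0$, with $X=e^{HU}Y_1$. Let $\mathcal G$ be generated by $X$ and, on $\{X\ne0\}$, by $\lfloor Z\rfloor$. Let $\mathcal I$ be an interval of length $\varepsilon=1/V$.

Consider an event $\{\sigma Y_1>0,\lfloor Z\rfloor=m\}$ of probability $P_{\sigma m}>0$. Let $\mu$ be the law of $Z$ restricted to it, and let $Q_{\sigma m}$ be the corresponding term of (8). On this event Bayes' formula gives, with $y=H^{-1}\log|X|$,
$$\mathrm P(U\in\mathcal I\mid\mathcal G)=\frac{\int\mathbf 1_{\mathcal I}(y-z)q_0(y-z)\,\mu(dz)}{\int q_0(y-z)\,\mu(dz)}\le e^{\kappa'}\frac{Q_{\sigma m}}{P_{\sigma m}}.$$
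On $\{Y_1=0\}$ the conditional probability equals $\mathrm P(U\in\mathcal I)\le c_2\varepsilon$. These bounds are functions of $Y_1$, which is independent of $U$. Therefore
$$\mathrm E\big[\mathrm P(U\in\mathcal I\mid\mathcal G)^2\big]=\mathrm E\big[\mathbf 1_{\mathcal I}(U)\,\mathrm P(U\in\mathcal I\mid\mathcal G)\big]\le c_2\varepsilon\big(e^{\kappa'}Q_Y(\varepsilon)+c_2\varepsilon\big)\le CV^{-1-\gamma}.$$

We have $\Omega_V\le C\sum_{k\in\mathbb Z}(1+k^2)^{-1}\mathbf 1_{\mathcal I_k}$, where $\mathcal I_k=\log x+[k/V,(k+1)/V]$. Minkowski's inequality gives
$$\mathrm E\big[\mathrm E[\Omega_V(U)\mid\mathcal G]^2\big]\le CV^{-1-\gamma}.$$
The likelihood ratio of one observation is $1+\delta(\mathrm E[\Omega_V(U)\mid X]-\bar\Omega)$. By Jensen's inequality, its $\chi^2$-divergence is at most $C\delta^2V^{-1-\gamma}$.

**Conclusion.** Set $\delta=n^{-1/2}V^{(1+\gamma)/2}$. The divergence between the laws of the samples is then at most $(1+C/n)^n-1\le C'$.

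By the two-point bound (Tsybakov, 2009, Section 2.2 and Theorem 2.2(iii)), every estimator errs by at least $|f_1(x)-f_0(x)|/2$ with probability at least $e^{-C'}/4$ under one of the hypotheses. By (14), its maximal risk is at least $c\delta$.

For $\mathcal C$ take $V=(\log n)/(4\beta)$, so that $\delta e^{\beta V}\le1$ for large $n$. For $\mathcal D$ take $V=n^{1/(2s+1+\gamma)}$, so that $\delta=V^{-s}$. These choices give the stated bounds. ∎

## 8 Appendix

The first lemma is van der Corput's; see Stein (1993, Chapter VIII, Proposition 2).

**Lemma 9.** *Let $\Phi$ be real and smooth on a bounded open interval, and let $\delta>0$. If $\Phi'$ is monotone and $|\Phi'|\ge\delta$, then $|\int e^{i\Phi}|\le3/\delta$. If $|\Phi''|\ge\delta$, then $|\int e^{i\Phi}|\le8/\sqrt\delta$.*

**Corollary 10.** *Let $D=Me^{KU}$ with $U$ uniform on $[1,2]$. For real $w\ne0$, real $y$ and $d\ge2|y|$,*
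$$\big|\mathrm E[|D+y|^{iw};D\ge d]\big|\le\frac5{K|w|}.$$

*Proof.* As a function of $U$, the phase has derivative $wKD/(D+y)$. On the interval where $D\ge d$, this is monotone and has modulus at least $\frac23K|w|$. ∎

**Lemma 11.** *Let $p>0$ with $p\ne1$, and let $R$ be a positive multiple of $2\pi$. Define*
$$G_R(\zeta)=\int_0^R\Big(1-\frac uR\Big)\cos(\zeta u^p-u)\,du,\qquad S_R(t)=\min\big\{1,\ R^{p+1}t,\ t^{-1/(2p)}+Rt^{-1/2}\big\}.$$
*Then $G_R(0)=0$. For $\zeta\ne0$ and $u_\zeta=(p|\zeta|)^{-1/(p-1)}$,*
$$|G_R(\zeta)|\le CS_R(|\zeta|)+C\sqrt{u_\zeta}\,\mathbf 1\{u_\zeta\le2R\},$$
*where $C$ depends only on $p$.*

*Proof.* We have $G_R(0)=(1-\cos R)/R=0$. Since the cosine is Lipschitz, $|G_R(\zeta)|\le R^{p+1}|\zeta|$.

Let $\Phi(u)=\zeta u^p-u$. The number $G_R(\zeta)$ is the average of $\operatorname{Re}\int_0^re^{i\Phi}$ over $r\in[0,R]$, so it suffices to bound these integrals. The derivative $\Phi'(u)=\pm(u/u_\zeta)^{p-1}-1$ is monotone. Outside $[u_\zeta/2,2u_\zeta]$ we have $|\Phi'|\ge1-2^{-|p-1|}$, and inside we have $|\Phi''|\ge c/u_\zeta$. Lemma 9 gives
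$$|G_R(\zeta)|\le C+C\sqrt{u_\zeta}\,\mathbf 1\{u_\zeta\le2R\}.\tag{15}$$

Suppose now that $|\zeta|\ge\max\{1,(2R/p)^2\}$. For $|\zeta|^{-1/(2p)}\le u\le R$,
$$|\Phi'(u)|\ge p|\zeta|u^p/R-1\ge p|\zeta|^{1/2}/(2R).$$
Hence $|G_R(\zeta)|\le|\zeta|^{-1/(2p)}+CR|\zeta|^{-1/2}$. For smaller $|\zeta|$ the third entry of $S_R$ is at least $\min\{1,p/2\}$, and (15) suffices. ∎
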